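# One Set of Inducing Points for Every Stationary Kernel: Uniform Convergence of the Rényi Gaussian Process Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rényi objective of Yue and Kontar is maximized over kernels, but its convergence theorem covers only the one kernel used to draw the inducing points. We remove this restriction for stationary kernels. For $N$ inputs from a uniform, Gaussian or related density in fixed dimension $D$, we construct $O(r\log^{D+3}N)$ inducing points without reference to any kernel. With high probability they control the Rényi divergence from the exact posterior for all continuous stationary kernels simultaneously. The bound for each kernel depends on its own eigenvalue tail beyond rank $r$ and on a resolution term. It does not depend on the number of hyperparameters, and it remains valid for a kernel chosen after seeing the responses. The factor $M+1$ that multiplies the squared norm of the responses in the original theorem becomes $1/r$. We also prove that such a guarantee requires logarithmic oversampling.

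**Keywords:** Gaussian process, Rényi α-divergence, inducing points, kernel learning, uniform convergence

## 1 Introduction

The predictions of a Gaussian process ($\mathcal{GP}$) depend on its kernel, which is usually learned from data. The search may range over a few lengthscales, over the many parameters of a spectral mixture [Wilson and Adams, 2013], or over sums and products of base kernels [Duvenaud et al., 2013]. Variational methods carry out this search on a lower bound of the marginal likelihood built from $M$ inducing points [Titsias, 2009].

Yue and Kontar [2021] proposed a family of such bounds whose slack is a Rényi divergence $D_\alpha$. Their main theorem fixes a kernel, with operator eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and draws the inducing points from its determinantal point process (DPP). For exact sampling, and after applying $\log(1+t)\le t$, it states that with probability at least $1-\delta$,

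$$D_\alpha\le\frac{\alpha(M+1)N\sum_{l>M}\lambda_l}{2\delta\sigma^2}\Big(1+\frac{\|Y\|^2}{\sigma^2}\Big).\tag{1}$$

Here $Y$ is the response vector and $\sigma^2$ is the noise variance. If $Y$ is drawn from the prior, the last factor can be replaced by 2.

This guarantee no longer applies once the optimizer changes the kernel. Burt et al. [2020, Sec. 2] identify the same obstacle for the Kullback–Leibler (KL) divergence, noting the difficulty of making it uniformly small over hyperparameters.

Our main result is a version of (1) that is uniform over the whole class of continuous stationary kernels. For the input densities described in Sec. 4, a single set of $M=O(r\log^{D+3}N)$ inducing points satisfies, with high probability,

$$D_\alpha\le\frac{\alpha\,C(k)}{2\sigma^2}\Big(O(\log^DN)+\frac{\|Y\|^2}{r\sigma^2}\Big)\qquad\text{for all }k,\ \sigma,\ \alpha\text{ and }Y.$$

The quantity $C(k)$ is $N\sum_{l>r}\lambda_l(k)$ plus a resolution term. That term is governed by the variation of $k$ at distance $N^{-a}$, where $a$ is as large a constant as we wish. The result includes the KL divergence as the case $\alpha=1$.

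The stronger conclusion has a price. Unlike (1), it needs stationarity and a condition on the input density. It also uses pseudo-inputs in addition to training inputs, and it spends a polylogarithmic factor in $M$. Theorem 3 shows that at least one logarithm is unavoidable.

### 1.1 Organization

Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 constructs the inducing points, and Sec. 5 gives the inequality that makes them work. Sec. 6 states the theorems and their consequences. Sec. 7 concludes. The proofs are in the appendix.

## 2 Related Work

Four lines of work are close to ours.

**First**, the theory for a fixed kernel is well developed. Burt et al. [2019, 2020] proved the KL case of (1), together with lower bounds and guarantees for ridge leverage score sampling. Dolbeault et al. [2023] and Chkifa et al. [2026] show that $O(r)$ points tailored to a kernel give squared worst-case interpolation error $O(r^{-1}\sum_{l>r}\lambda_l)$. Xun [2026] studies inducing variables that depend on the responses. For one known kernel, the order of our bounds is therefore not new. Our contribution is that one set attains it for all stationary kernels at once.

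**Second**, several papers treat parametric families. Kressner et al. [2020] greedily build a common index set for a family of covariance matrices and certify it a posteriori. Park and Nakatsukasa [2024] reuse and update indices as the parameter changes. Nieman and Szabó [2025] study variational hyperparameter selection from the viewpoint of statistical adaptation.

**Third**, the closest results concern signal reconstruction on an interval. Avron et al. [2019] give one sampling *distribution* that is nearly optimal for each stationary kernel, but the event on which it succeeds depends on the kernel. Meyer and Musco [2020] handle hyperparameter tuning by a union bound over a net of kernels. The logarithm of the size of this net multiplies the sample size, and it grows with the number of hyperparameters. We obtain one *set* and one event for the entire infinite-dimensional class.

**Lastly**, our tools come from sparse recovery. Lemma 3 is a known type of estimate [Rudelson and Vershynin, 2008, Haviv and Regev, 2017, Brugiapaglia et al., 2021]. We include a short proof using Maurey's sampling argument, in the manner of Schapire et al. [1998]. Jahn et al. [2023] apply such estimates to sampling recovery in a fixed bounded orthonormal system. That setting does not cover arbitrary stationary kernels, whose eigenfunctions vary with the kernel and are not uniformly bounded. Lemma 1 closes this gap. It adapts two ideas: translating a reproducing filter [Avron et al., 2019], and bounding a Fourier $\ell_1$ norm through a convolution [Harchaoui et al., 2015].

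## 3 Notation and Brief Review

The inputs $x_1,\dots,x_N\in\mathbb R^D$ are independent with density $p$, and $N\ge3$. A *stationary kernel* is a real, continuous, positive semidefinite kernel of the form $k(x-x')$. We write $K$ for its matrix at the inputs and $\|\cdot\|_k$ for the norm of its reproducing kernel Hilbert space $\mathcal H_k$.

For a finite set $Z\subset\mathbb R^D$ of inducing points, put

$$Q=K_{XZ}K_{ZZ}^{+}K_{ZX},\qquad R=K-Q,\qquad \Sigma=K+\sigma^2I,\qquad \Xi=\Sigma-\alpha R.$$

Let $\phi$ denote a Gaussian density. The α-ELBO of Yue and Kontar [2021] and its slack are

$$\mathcal L_\alpha=\log\phi(Y\mid0,\Xi)-\frac{\alpha}{2(1-\alpha)}\log\Big|I+\frac{1-\alpha}{\sigma^2}R\Big|,\qquad D_\alpha=\log\phi(Y\mid0,\Sigma)-\mathcal L_\alpha.$$

They show that $D_\alpha\ge0$ is the Rényi divergence of the optimal variational distribution from the exact posterior. We take $\alpha\in(0,1]$, with the KL case $\alpha=1$ defined by continuity.

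We use two standard facts. The matrix $R$ is the Gram matrix of the functions $k(\cdot-x_i)$ after projection away from the span of $\{k(\cdot-z):z\in Z\}$. Hence, with $\mathcal G=\{g:\|g\|_k\le1,\ g|_Z=0\}$,

$$v^TRv=\sup_{g\in\mathcal G}\Big(\sum_iv_ig(x_i)\Big)^2,\qquad \|R\|=\sup_{g\in\mathcal G}\sum_ig(x_i)^2.\tag{2}$$

For a finite measure $\pi$, let $T_r(\pi)$ be the sum of all but the $r$ largest eigenvalues of the integral operator of $k$ on $L^2(\pi)$. Then

$$T_r(\pi)=\min_{V\subset\mathcal H_k,\ \dim V\le r}\int\operatorname{dist}^2\big(k(\cdot-x),V\big)\,d\pi(x).\tag{3}$$

Thus $T_r$ is monotone, positively homogeneous and superadditive in $\pi$. The corresponding tail $T_r(K)$ of the kernel matrix satisfies $\mathbb E\,T_r(K)\le NT_r(p)$ [Shawe-Taylor et al., 2005].

## 4 A Kernel-free Choice of Inducing Points

### 4.1 Covering the Input Density

A *box* $B$ is the image of $[0,1]^D$ under an invertible affine map. We write $|B|$ for its volume and $B^*$ for its dilation by 3 about its center.

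A *$(J,\kappa,\eta)$-cover* of $p$, with $\kappa\ge1$, consists of boxes $B_1,\dots,B_J$, weights $w_j>0$, and a decomposition $p=p_0+p_1+\dots+p_J$ into nonnegative functions, such that

$$\int p_0\le\eta,\qquad p_j\le\frac{w_j}{|B_j|}\mathbf 1_{B_j}\quad(j\ge1),\qquad \sum_{j=1}^J\frac{w_j}{|B_j|}\mathbf 1_{B_j^*}\le\kappa p.\tag{4}$$

Integrating the last inequality shows that $\sum_jw_j\le\kappa$.

Call $p$ *regular* if, as $\eta\to0$, it has covers with $J=O(\log^D(1/\eta))$, bounded $\kappa$, and boxes of bounded diameter.

**Proposition 1.** *Uniform densities on boxes and nondegenerate Gaussian densities are regular. Regularity is preserved by products, invertible affine maps and finite mixtures. A density bounded above and below by positive multiples of a regular density is regular.*

The proof is in Appendix A.

### 4.2 The Inducing Set

Given a cover and an integer $m$, build $Z$ as follows.

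1. Draw $m$ independent points from the uniform distribution $u_j$ on each box $B_j$, and put them in $Z$.
2. Independently give each input $x_i$ the label $j\in\{0,\dots,J\}$ with probability $p_j(x_i)/p(x_i)$. Let $I_j$ be the set of indices with label $j$, and let $n_j=|I_j|$.
3. For every $j\ge1$ with $n_j\le m$, add the inputs with label $j$ to $Z$.

Then $M=|Z|\le2Jm$. For the uniform and Gaussian covers, the label is simply the box containing the input. The construction evaluates no kernel and does not look at $Y$.

## 5 Why One Set Suffices

By (2), we must show that a function of $\mathcal H_k$ which vanishes on $Z$ is small. A union bound over kernels is too expensive, so we pass to a norm that does not involve the kernel. For a function $g$ on a box $B$, let

$$\|g\|_B=\inf\Big\{|\nu|(\mathbb R^D):\ g(x)=\int e^{i\omega\cdot x}\,d\nu(\omega)\ \text{ for all }x\in B\Big\},$$

where $\nu$ ranges over complex measures. This is the local Wiener norm. It dominates $\sup_B|g|$.

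**Lemma 1.** *Let $u$ be the uniform distribution on a box $B$. For every stationary kernel $k$, every integer $r\ge1$ and every $g\in\mathcal H_k$,*

$$\|g\|_B^2\le\frac{2r}{|B|}\int_{B^*}g^2+2T_r(u)\,\|g\|_k^2.$$

Random points control the whole unit ball of $\|\cdot\|_B$ at once. Up to a resolution error, a function vanishing at $m$ uniform points of $B$ has mean square at most $\|g\|_B^2/m$ times a polylogarithmic factor. Lemma 1 then bounds this mean square by a small multiple of the mean square on $B^*$, plus an eigenvalue tail. When we sum over the boxes, condition (4) lets us absorb the first term.

## 6 Theoretical Properties

### 6.1 A Data-dependent Upper Bound

Let $\hat f=K\Sigma^{-1}Y$ be the exact posterior mean at the inputs. The next lemma is a variant of the bounds of Burt et al. [2020] and Yue and Kontar [2021].

**Lemma 2.** *For every $Y$,*

$$D_\alpha\le\frac{\alpha}{2\sigma^2}\Big(\operatorname{Tr}R+\frac{\|R\|\,\|Y\|^2}{\sigma^2}\Big),\tag{5}$$

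$$D_\alpha\le\frac{\alpha}{2\sigma^2}\Big(\operatorname{Tr}R+\Big(1+\frac{\|R\|}{\sigma^2}\Big)\frac{(Y-\hat f)^TR(Y-\hat f)}{\sigma^2}\Big).\tag{6}$$

*If $Y\sim\mathcal N(0,\Sigma)$ given the inputs and $Z$, then $\mathbb E_YD_\alpha\le\alpha\operatorname{Tr}R/\sigma^2$.*

### 6.2 Rate of Convergence

Fix a cover, integers $r\ge1$ and $H\ge N$, and numbers $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. The integer $H$ sets the resolution $h=\max_j\operatorname{diam}(B_j)/H$. Define

$$\rho(k)=\sup_{\|t\|\le h}\big(k(0)-k(t)\big),\qquad C(k)=NT_r(p)+N^2\big(\rho(k)+\eta k(0)\big),$$

$$\Lambda=D\log^2N\,\log(DH)+\log(J/\delta).$$

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Suppose $p$ has a $(J,\kappa,\eta)$-cover with $\eta\le\delta/(4N)$. Build $Z$ as in Sec. 4.2 with*

$$m\ge c_0\,\kappa\Lambda\,r/\varepsilon.$$

*With probability at least $1-\delta$, every stationary kernel $k$ satisfies*

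$$\|R\|\le\frac{\varepsilon C(k)}r,\qquad \operatorname{Tr}R\le\min\big\{16\kappa J\,C(k),\ T_r(K)+\varepsilon C(k)\big\}.\tag{7}$$

*On the same event, for all stationary $k$, all $\sigma>0$, all $\alpha\in(0,1]$ and all $Y\in\mathbb R^N$,*

$$D_\alpha\le\frac{\alpha C(k)}{2\sigma^2}\Big(16\kappa J+\frac{\varepsilon\|Y\|^2}{r\sigma^2}\Big).\tag{8}$$

*Furthermore, fix $k,\sigma,\alpha$ and draw $Y$ from the corresponding prior, independently of the construction of $Z$ given the inputs. With probability at least $1-2\delta$,*

$$D_\alpha\le\frac{(1+\varepsilon)\,\alpha C(k)}{\delta\sigma^2}.\tag{9}$$

For regular $p$, take $\eta=N^{-a}$, $H=\lceil N^a\rceil$ and $\delta\ge4N^{1-a}$, with a constant $a>1$. Then $h=O(N^{-a})$ and

$$M=O\big(\varepsilon^{-1}r\log^{D+3}N\big).$$

Any $r$ linear inducing variables, even ones tailored to $k$, leave $\operatorname{Tr}R\ge T_r(K)$. By (7), our single set comes within $\varepsilon C(k)$ of this optimum for every $k$.

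Bound (9) requires a correctly specified prior. The next theorem gives a similar rate uniformly over kernels, for an arbitrary regression function.

**Theorem 2.** *In the setting of Theorem 1, let $Y=f_0+\xi$. Here $f_0\in\mathbb R^N$ is arbitrary, and $\xi\sim\mathcal N(0,\sigma_0^2I)$ is independent of the inputs, the labels and $Z$. With probability at least $1-2\delta$, for all $\alpha\in(0,1]$ and all stationary $k$ and $\sigma>0$ with $C(k)\le r\sigma^2$,*

$$D_\alpha\le\frac{\alpha C(k)}{\sigma^2}\Big[c\,\kappa J\Big(1+\frac{\Lambda\sigma_0^2}{\sigma^2}\Big)+\frac{2\|\hat f-f_0\|^2}{r\sigma^2}\Big],$$

*where $c$ is an absolute constant.*

The last term involves only the in-sample error of the exact $\mathcal{GP}$. Whenever that error is $O(r\sigma^2)$ and $\sigma_0=O(\sigma)$, a kernel learned from $Y$ enjoys the rate (9) up to logarithms.

For one known kernel, $O(r/\varepsilon)$ points give $\|R\|\le\varepsilon T_r(K)/r$ [Chkifa et al., 2026, Corollary 12]. Uniformity over kernels costs strictly more.

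**Theorem 3.** *Let $p$ be uniform on $[0,1]$, and let $h,\eta\le N^{-2}$. There are absolute constants $c',c''>0$ such that the following holds with probability tending to one as $N\to\infty$. Suppose $c'\le r/\varepsilon\le N^{1/4}$. If a set $Z\subset\mathbb R$, however chosen, satisfies (8) for one $\alpha\in(0,1]$ and all stationary $k$, all $\sigma$ and all $Y$, then*

$$|Z|\ge c''\,\frac r\varepsilon\log N.$$

Some restriction on the kernels is also necessary. If $g$ vanishes on $Z$ but not at every input, the nonstationary kernel $g(x)g(x')$ has zero eigenvalue tail, yet $R=K\ne0$.

### 6.3 Consequences

In the first two corollaries, $\sigma$ and $\gamma>0$ are fixed and $\|Y\|^2=O(N)$. We apply Theorem 1 with $\varepsilon=1$ and $\delta=1/N$.

#### 6.3.1 Smooth Kernel

Let $D=1$, let the inputs be Gaussian, and fix $\ell_0>0$. Consider the spectral mixtures

$$k(t)=\sum_{i=1}^qv_i\,e^{-t^2/(2\ell_i^2)}\cos(\omega_it),\qquad v_i\ge0,\quad\sum_iv_i\le1,\quad\ell_i\ge\ell_0,\quad|\omega_i|\le N.$$

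**Corollary 1.** *With $M=O(q\log^5N)$ and probability at least $1-1/N$, we have $D_\alpha=O(\alpha N^{-\gamma})$ uniformly over all $3q$ hyperparameters.*

The number of points is linear in $q$. A union bound over the hyperparameters would give a quadratic count, since the rank and the logarithm of the net size both grow with $q$. For one known squared exponential kernel, the count $O(\log N)$ of Yue and Kontar [2021] remains smaller.

#### 6.3.2 Non-smooth Kernel

**Corollary 2.** *Let $p$ be regular, fix $A,\beta>0$, and let $r\log^DN\le N$. With $M=O(r\log^{D+3}N)$ and probability at least $1-1/N$, all stationary kernels with $k(0)\le A$ and $k(0)-k(t)\le A\|t\|^\beta$ satisfy*

$$D_\alpha=O\Big(\alpha\Big(\frac{N^2T_r(p)}r+N^{-\gamma}\Big)\Big),$$

*with a constant that does not depend on the kernel.*

A Matérn kernel of smoothness $\nu$ has $T_r(p)=O(r^{-2\nu/D})$ for uniform inputs on a cube [Widom, 1963]. Its first term is therefore $O(\alpha N^2r^{-1-2\nu/D})$, and the same points achieve this for every smoothness in the class.

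For $D=1$ and $2\nu>1+\gamma$, accuracy $N^{-\gamma}$ needs $N^{(2+\gamma)/(2\nu+1)}$ points up to logarithms. Bound (1) asks for $N^{(2+\gamma)/(2\nu-1)}$ points and for knowledge of the kernel.

#### 6.3.3 Parameter Estimation

Write $\mathcal L(k,\sigma)=\log\phi(Y\mid0,\Sigma)$ for the exact log marginal likelihood. Let $\mathcal B(k,\sigma)$ be the right side of (8).

**Corollary 3.** *On the event of Theorem 1, let $(\hat k,\hat\sigma)$ maximize $\mathcal L_\alpha$ over any collection of stationary kernels and noise levels, which may depend on the data. Then every $(k,\sigma)$ in the collection satisfies*

$$\mathcal L(\hat k,\hat\sigma)\ge\mathcal L(k,\sigma)-\mathcal B(k,\sigma).$$

The loss relative to exact maximum likelihood is thus governed by the spectrum of the maximum likelihood kernel alone. Rough candidates elsewhere in the collection do not affect it.

## 7 Conclusion

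For regular input densities, one kernel-free set of inducing points controls the Rényi divergence for every stationary kernel, at nearly the rate of a set tailored to that kernel. The guarantee therefore survives the optimization for which the α-ELBO was designed. The oversampling factor needed on an interval lies between $\log N$ and $\log^4N$. Its exact order remains open, as does the case of inputs on curved lower-dimensional sets.

## References

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.

S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 53, 2021.

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.

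D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, 21, 2020.

A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis*, 63, 2023.

D. Duvenaud, J. R. Lloyd, R. Grosse, J. B. Tenenbaum, and Z. Ghahramani. Structure discovery in nonparametric regression through compositional kernel search. *ICML*, 2013.

S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity*, 26, 2010.

A. Garnaev and E. Gluskin. On widths of the Euclidean ball. *Soviet Mathematics Doklady*, 30, 1984.

Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky. Adaptive recovery of signals by convex optimization. *COLT*, 2015.

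I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Geometric Aspects of Functional Analysis*, 2017.

T. Jahn, T. Ullrich, and F. Voigtlaender. Sampling numbers of smoothness classes via $\ell^1$-minimization. *Journal of Complexity*, 79, 2023.

D. Kressner, J. Latz, S. Massei, and E. Ullmann. Certified and fast computations with shallow covariance kernels. arXiv:2001.09187, 2020.

R. A. Meyer and C. Musco. The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*, 2020.

D. Nieman and B. Szabó. Adaptive sparse variational approximations for Gaussian process regression. arXiv:2504.03321, 2025.

T. Park and Y. Nakatsukasa. Low-rank approximation of parameter-dependent matrices via CUR decomposition. arXiv:2408.05595, 2024.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61, 2008.

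R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

J. Shawe-Taylor, C. K. I. Williams, N. Cristianini, and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Transactions on Information Theory*, 51, 2005.

M. K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society*, 109, 1963.

A. G. Wilson and R. P. Adams. Gaussian process kernels for pattern discovery and extrapolation. *ICML*, 2013.

H. Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.

X. Yue and R. Al Kontar. An alternative Gaussian process objective based on the Rényi divergence. Manuscript, 2021. Earlier version: arXiv:1910.06990.

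# Appendix

Throughout, $c$ denotes a positive absolute constant that may change from line to line.

## A Regular Densities

*Proof of Proposition 1.* For the uniform density on $[0,1]$, let $t_i=\frac12(2/3)^i$. Use the intervals $[t_i,3t_i/2]$ for $1\le i\le n$ and their reflections about $1/2$, with $w_j=|B_j|$ and $p_j=p\mathbf 1_{B_j}$. The uncovered mass is $(2/3)^n$. The dilated intervals $[t_i/2,2t_i]$ lie in $[0,1]$, and each point lies in at most four of them. Counting reflections, $\kappa=8$ works.

For the standard normal density, use $[\sqrt i,\sqrt{i+1}]$ for $0\le i<n$ and their reflections about 0, with $w_j/|B_j|=p(\sqrt i)$ and $p_j=p\mathbf 1_{B_j}$. The uncovered mass is at most $2e^{-n/2}$. On the $i$-th dilated interval we have $i-1\le x^2\le i+4$. Hence $p(\sqrt i)\le e^2p(x)$ there, and each point lies in at most twelve dilated intervals. So $\kappa=12e^2$ works.

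For products, take products of boxes. Then $J$ and $\kappa$ multiply, and the uncovered masses add at worst. Affine maps transport covers. For a mixture, take the union of the covers and scale their weights by the mixture proportions.

Finally, suppose $b_1p\le\tilde p\le b_2p$. The pieces $p_j\tilde p/p$ and weights $b_2w_j$ form a $(J,\kappa b_2/b_1,b_2\eta)$-cover of $\tilde p$. ∎

## B The Local Wiener Norm

*Proof of Lemma 1.* By Bochner's theorem, $k(t)=\int e^{i\omega\cdot t}d\mu(\omega)$ for a finite measure $\mu$. Every $g\in\mathcal H_k$ can be written as

$$g(x)=\int e^{i\omega\cdot x}a(\omega)\,d\mu(\omega),\qquad\|a\|_{L^2(\mu)}=\|g\|_k.$$

Let $\varphi_1,\dots,\varphi_r$ be real orthonormal leading eigenfunctions of the operator of $k$ on $L^2(u)$, with eigenvalues $\tau_1,\dots,\tau_r$. Fix $x_0\in B$ at which the eigenvalue equations hold, as they do almost everywhere. Define

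$$v(y)=\sum_{l\le r}\varphi_l(x_0)\varphi_l(y),\qquad s(x_0)=\int v^2du=\sum_{l\le r}\varphi_l(x_0)^2,$$

$$b(\omega)=e^{i\omega\cdot x_0}-\int v(y)e^{i\omega\cdot y}\,du(y),\qquad e(x_0)=\int|b|^2d\mu.$$

Expanding the square gives $e(x_0)=k(0)-\sum_{l\le r}\tau_l\varphi_l(x_0)^2$. The operator has trace $k(0)$, so

$$\int s\,du=r,\qquad\int e\,du=T_r(u).$$

For $x\in B$, split $g=g_1+g_2$, where

$$g_1(x)=\int v(y)\,g(y+x-x_0)\,du(y),\qquad g_2(x)=\int e^{i\omega\cdot(x-x_0)}\,b(\omega)a(\omega)\,d\mu(\omega).$$

By Cauchy–Schwarz, $\|g_2\|_B^2\le e(x_0)\|g\|_k^2$.

For $x,y,x_0\in B$ we have $y+x-x_0\in B^*$. On $B$, therefore, $g_1$ is a translate of the cross-correlation of two square-integrable functions, $F=v\mathbf 1_B/|B|$ and $G=g\mathbf 1_{B^*}$. Plancherel's theorem gives

$$g_1(x)=(2\pi)^{-D}\int e^{i\omega\cdot(x-x_0)}\,\overline{\hat F(\omega)}\,\hat G(\omega)\,d\omega\qquad(x\in B).$$

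By Cauchy–Schwarz and Plancherel again,

$$\|g_1\|_B^2\le\|F\|_2^2\|G\|_2^2=\frac{s(x_0)}{|B|}\int_{B^*}g^2.$$

Thus, for almost every $x_0\in B$,

$$\|g\|_B^2\le\frac{2s(x_0)}{|B|}\int_{B^*}g^2+2e(x_0)\|g\|_k^2.$$

Averaging over $x_0\sim u$ proves the lemma. ∎

## C Convergence Results

### C.1 An Upper Bound

*Proof of Lemma 2.* Put $\Delta=\Xi^{-1}-\Sigma^{-1}$. By definition,

$$2D_\alpha=Y^T\Delta Y+\log\frac{|\Xi|}{|\Sigma|}+\frac\alpha{1-\alpha}\log\Big|I+\frac{1-\alpha}{\sigma^2}R\Big|.$$

Since $\sigma^2I\preceq\Xi\preceq\Sigma$, the second term is nonpositive. The third is at most $\alpha\operatorname{Tr}R/\sigma^2$.

We have $\Sigma=\Xi+\alpha R\preceq(1+\alpha\|R\|/\sigma^2)\,\Xi$. Hence $\Delta\preceq\alpha\|R\|\sigma^{-2}\Sigma^{-1}\preceq\alpha\|R\|\sigma^{-4}I$, which proves (5).

Next,

$$\Sigma\Delta\Sigma=\alpha R+\alpha^2R\,\Xi^{-1}R\preceq\alpha(1+\|R\|/\sigma^2)R.$$

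Together with $\Sigma^{-1}Y=(Y-\hat f)/\sigma^2$, this proves (6).

Under the prior, $\mathbb E\,Y^T\Delta Y=\alpha\operatorname{Tr}(\Xi^{-1}R)\le\alpha\operatorname{Tr}R/\sigma^2$, which proves the last claim. ∎

### C.2 Related Lemmas

**Lemma 3.** *Let $P_n$ be the empirical measure of $n\le N$ independent samples from a distribution $P$. Let $\mathcal F$ be a finite class of measurable functions with values in $[-1,1]$. For $\zeta\in(0,1)$, put $\Gamma=\log^2N\log(2|\mathcal F|)+\log(1/\zeta)$. With probability at least $1-\zeta$, every $\psi$ in the convex hull of $\mathcal F$ satisfies*

$$P\psi^2\le c\,(P_n\psi^2+\Gamma/n),\qquad P_n\psi^2\le c\,(P\psi^2+\Gamma/n).$$

*Proof.* For a measurable set $E$, the binomial variable $S=nP_n(E)$ satisfies

$$\mathbb Ee^{S}\le e^{2nP(E)},\qquad\mathbb Ee^{-S}\le e^{-nP(E)/2}.\tag{10}$$

Let $(P',P'')$ denote either ordering of $(P,P_n)$. By Markov's inequality, outside an event of probability $2e^{-s}$, both orderings satisfy

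$$P'(E)\le2P''(E)+2s/n.\tag{11}$$

Let $L=\lceil\log_2N\rceil$, and let $t$ range over $2^{-1},\dots,2^{-L}$. Put

$$q_t=\lceil2t^{-2}\log(2N)\rceil,\qquad s_t=q_t\log|\mathcal F|+\log(2L/\zeta).$$

There are at most $|\mathcal F|^{q_t}$ averages $\chi$ of $q_t$ elements of $\mathcal F$, with repetition allowed. With probability at least $1-\zeta$, inequality (11) holds with $s=s_t$ for all the sets $\{|\chi|>2t\}$ and all $t$. We work on this event.

Given a convex combination $\psi$, form $\chi$ from $q_t$ independent draws according to its coefficients. At each point, Hoeffding's inequality gives $\Pr(|\chi-\psi|>t)\le1/N$. Therefore, pointwise,

$$\mathbf 1\{|\psi|>3t\}-\frac1N\le\mathbb E_\chi\mathbf 1\{|\chi|>2t\}\le\mathbf 1\{|\psi|>t\}+\frac1N.$$

Averaging (11) over $\chi$ yields

$$P'(|\psi|>3t)\le2P''(|\psi|>t)+(2s_t+3)/n.$$

For $0\le y\le1$ we have

$$y^2\le\frac9{N^2}+36\sum_tt^2\mathbf 1\{y>3t\},\qquad\sum_tt^2\mathbf 1\{y>t\}\le\frac43y^2.$$

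Consequently,

$$P'\psi^2\le96\,P''\psi^2+\frac9{N^2}+\frac{36}n\sum_tt^2(2s_t+3).$$

Since $t^2q_t\le2\log(2N)+1$ and $\sum_tt^2\le1/3$, the last sum is at most $c\Gamma$. ∎

The next lemma contains all the randomness in (7).

**Lemma 4.** *Suppose $\eta\le\delta/(4N)$ and $\max\{\kappa,2\log(4J/\delta)\}\le m\le N$. There are an absolute constant $c_1\ge1$ and an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold.*

*(i) $n_0=0$, and $n_j\le4Nw_j$ whenever $j\ge1$ and $n_j>m$.*

*(ii) For every stationary $k$, every $g\in\mathcal G$ and every $j\ge1$, writing $A_j=\|g\|_{B_j}^2$ and $\rho=\rho(k)$,*

$$\int g^2du_j\le c_1\Big(\frac\Lambda mA_j+\rho\Big),\tag{12}$$

$$\sum_{i\in I_j}g(x_i)^2\le c_1\Big(Nw_j\int g^2du_j+\Lambda A_j+(Nw_j+n_j)\rho\Big).\tag{13}$$

*Proof.* We have $\Pr(n_0>0)\le N\eta\le\delta/4$. Label $j\ge1$ has probability at most $w_j$. By (10), except with probability $\delta/4$, all $j\ge1$ satisfy

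$$n_j\le2Nw_j+\log(4J/\delta)\le2Nw_j+m/2.$$

This gives (i).

For (ii), we first build a finite class $\mathcal F_j$ that does not depend on the kernel. Divide $B_j$ into $H^D$ congruent cells, and round each $x\in B_j$ to a fixed corner $\bar x$ of its cell. This corner is an affine function of an integer vector $z(x)\in\{0,\dots,H\}^D$. Hence every function $x\mapsto\cos(\omega\cdot\bar x+\vartheta)$ has the form

$$x\mapsto\cos\big(b_0+b\cdot z(x)\big),\qquad(b_0,b)\in[0,2\pi]^{D+1}.$$

Let $\mathcal F_j$ consist of those functions whose coefficients are multiples of $1/((D+1)HN)$. Rounding the coefficients changes the function by at most $1/N$. Since $H\ge N$, we have $\log(2|\mathcal F_j|)\le cD\log(DH)$.

Now let $\|g\|_k\le1$, and represent $g$ on $B_j$ by a measure of total variation $a$. Taking real parts shows that $g(\bar x)$ is $a$ times a mixture of the cosines above. The reproducing property gives $|g(x)-g(\bar x)|^2\le2\rho$. So some $\psi$ in the convex hull of $\mathcal F_j$ satisfies

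$$\sup_{B_j}|g-a\psi|^2\le4\rho+2a^2/N^2.\tag{14}$$

For each $j$, apply Lemma 3 twice with $\zeta=\delta/(4J)$, so that $\Gamma\le c\Lambda$. The first application is to the set $Z_j$ of $m$ uniform points in $B_j$. The second is to the $N$ pairs of inputs and labels, with each function multiplied by the indicator of label $j$. Except with total probability $\delta/2$, all $j$ and all $\psi$ in the convex hull of $\mathcal F_j$ satisfy

$$\int\psi^2du_j\le\frac cm\Big(\sum_{z\in Z_j}\psi(z)^2+\Lambda\Big),\qquad\sum_{i\in I_j}\psi(x_i)^2\le c\Big(Nw_j\int\psi^2du_j+\Lambda\Big).$$

The second inequality uses the bound on $p_j$ in (4).

Multiply both inequalities by $a^2$, and use (14) to pass between $a\psi$ and $g$. In the first, $g$ vanishes on $Z_j$. The errors involving $a^2/N^2$ are absorbed by the terms containing $\Lambda$, because $m,n_j\le N$ and $w_j\le\kappa\le N$. Letting $a$ decrease to $\|g\|_{B_j}$ gives (12) and (13). ∎

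### C.3 Proof of Theorem 1

Take $c_0=4c_1(c_1+5)$. If $m>N$, then on the event $n_0=0$ every input belongs to $Z$, so $R=0$ and $D_\alpha=0$. We may therefore assume $m\le N$. Since $c_0\ge24$ and $\Lambda\ge1+\log(J/\delta)$, Lemma 4 applies. We work on its event $\mathcal E$.

Fix any stationary $k$ and any $g\in\mathcal G$. Write

$$S=\int g^2p,\qquad T=T_r(p),\qquad W=\sum_jw_j\Big(\frac\Lambda mA_j+\rho\Big).$$

**Step 1: bounding $W$.** Lemma 1, condition (4) and the properties of (3) give

$$\sum_jw_jA_j\le2r\sum_j\frac{w_j}{|B_j|}\int_{B_j^*}g^2+2\sum_jT_r(w_ju_j)\le2\kappa(rS+T).$$

Since $g^2\le k(0)$, condition (4) and inequality (12) give

$$S\le\sum_jw_j\int g^2du_j+\eta k(0)\le c_1W+\eta k(0).$$

Put $\theta=2\kappa\Lambda/m$, and recall that $\sum_jw_j\le\kappa$. The last two displays imply

$$W\le\theta\big(rc_1W+r\eta k(0)+T\big)+\kappa\rho.$$

The choice of $m$ gives $\theta rc_1\le1/2$, and $W$ is finite, so the first term can be absorbed. Also $r\le N$ and $\kappa\le\theta N$. Therefore

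$$W\le2\theta\big(T+N\eta k(0)+N\rho\big)=\frac{4\kappa\Lambda}{mN}C(k),\qquad\text{and so}\qquad\sum_jw_jA_j\le\frac{4\kappa C(k)}N.\tag{15}$$

**Step 2: the operator norm.** Inputs whose label has $n_j\le m$ lie in $Z$, so $g$ vanishes there. For the other labels, $m<n_j\le4Nw_j$. For these labels, (12) and (13) give

$$\sum_{i\in I_j}g(x_i)^2\le c_1(c_1+5)\,Nw_j\Big(\frac\Lambda mA_j+\rho\Big).$$

Summing over $j$ and using (15),

$$\sum_ig(x_i)^2\le c_1(c_1+5)NW\le\frac{c_0\kappa\Lambda}mC(k)\le\frac{\varepsilon C(k)}r.$$

By (2), this is the first bound in (7).

**Step 3: the trace.** Let $i\in I_j$ with $n_j>m$. By (15), $g(x_i)^2\le A_j\le4\kappa C(k)/(Nw_j)$. By (2), $R_{ii}$ obeys the same bound. Each such label therefore contributes at most $16\kappa C(k)$ to the trace, and the other labels contribute nothing.

Also $0\preceq R\preceq K$, so $\operatorname{Tr}R\le r\|R\|+T_r(K)$. This completes the proof of (7).

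**Step 4: the divergence.** The event $\mathcal E$ does not depend on $k,\sigma,\alpha$ or $Y$, so (8) follows from (5) and (7).

For $Y$ drawn from the prior, Lemma 2 and (7) give

$$\mathbb E[D_\alpha\mathbf 1_{\mathcal E}]\le\frac\alpha{\sigma^2}\big(\mathbb E\,T_r(K)+\varepsilon C(k)\big)\le\frac{(1+\varepsilon)\alpha C(k)}{\sigma^2}.$$

Markov's inequality and $\Pr(\mathcal E)\ge1-\delta$ prove (9). ∎

### C.4 Proof of Theorem 2

As before, assume $m\le N$ and work on $\mathcal E$. Condition on the inputs, the labels and $Z$. Gaussian tail bounds and a union bound show that, with probability at least $1-\delta$,

$$\max_i\xi_i^2\le c\sigma_0^2\Lambda,\qquad\Big(\sum_{i\in I_j}\xi_i\psi(x_i)\Big)^2\le c\sigma_0^2\Lambda n_j\quad\text{for all }j\ge1,\ \psi\in\mathcal F_j.$$

The second bound extends to the convex hull of $\mathcal F_j$. By (14), every stationary $k$ and every $g\in\mathcal G$ then satisfy

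$$\Big(\sum_{i\in I_j}\xi_ig(x_i)\Big)^2\le c\sigma_0^2\Lambda\,n_j(A_j+N\rho).$$

Only labels with $m<n_j\le4Nw_j$ contribute. Cauchy–Schwarz over $j$, followed by (15) and (2), gives

$$\xi^TR\xi\le cJ\sigma_0^2\Lambda\big(16\kappa C(k)+N^2\rho\big)\le c\kappa J\Lambda\sigma_0^2\,C(k).$$

If $C(k)\le r\sigma^2$, then $\|R\|\le C(k)/r\le\sigma^2$ by (7). Moreover,

$$(Y-\hat f)^TR(Y-\hat f)\le2\xi^TR\xi+2\|R\|\,\|\hat f-f_0\|^2.$$

Substituting these bounds and (7) into (6) proves the theorem. ∎

### C.5 Proof of Theorem 3

We use the Gelfand width bound of Garnaev and Gluskin [1984]; see also Foucart et al. [2010]. It states that, for an absolute $c_2>0$ and all $1\le M<n$, every subspace of $\mathbb R^n$ of codimension at most $M$ contains a vector $a$ with

$$\|a\|_1=1,\qquad\|a\|_2^2\ge c_2\min\Big\{1,\frac{\log(en/M)}M\Big\}.\tag{16}$$

Let $n=\lfloor N^{1/3}\rfloor$. Let $G$ be the empirical Gram matrix of the orthonormal functions $\sqrt2\cos(2\pi lx)$, $1\le l\le n$. Then $\mathbb E\|G-I\|_F^2\le4n^2/N\to0$. So $G\succeq I/2$ with probability tending to one. We assume this event, and that $N$ is large.

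Suppose $Z$ satisfies (8). Scaling $Y$ to infinity gives

$$\Xi^{-1}-\Sigma^{-1}\preceq\frac{\alpha\varepsilon C(k)}{r\sigma^4}I.$$

Multiplying by $\sigma^4$ and letting $\sigma\to\infty$ gives $\|R\|\le\varepsilon C(k)/r$ for every stationary $k$.

Put $M=\max\{|Z|,1\}$. If $M>N^{3/10}$, the conclusion is immediate. Otherwise, choose $a$ as in (16) such that $g(x)=\sum_la_l\cos(2\pi lx)$ vanishes on $Z$. Define

$$k(t)=\sum_l|a_l|\cos(2\pi lt).$$

Then $k(0)=1$ and $\|g\|_k^2=\sum_{a_l\ne0}a_l^2/|a_l|=1$. Also $\rho(k)\le2\pi^2n^2h^2$, so $C(k)\le2N$. By (2),

$$\frac N4\|a\|_2^2\le\frac N2a^TGa=\sum_ig(x_i)^2\le\|R\|\le\frac{2\varepsilon N}r.$$

Take $c'>8/c_2$. Then the minimum in (16) cannot equal 1, and so

$$M\ge\frac{c_2r}{8\varepsilon}\log\frac{en}M\ge\frac{c_2r}{240\,\varepsilon}\log N.$$

For large $N$ this exceeds 1, so $M=|Z|$. ∎

### C.6 Proofs of the Corollaries

*Proof of Corollary 1.* Under Gaussian inputs, a unit-variance squared exponential kernel has geometric eigenvalues, whose ratio decreases with the lengthscale [Rasmussen and Williams, 2006, Sec. 4.3]. So there is $b<1$ such that $T_s(p)\le b^s$ for all lengthscales at least $\ell_0$.

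Multiplying a kernel by $\cos(\omega t)$ tensors its feature map with the unit vector $(\cos\omega x,\sin\omega x)$. Adding kernels takes the direct sum of their feature maps. By (3), every mixture in the class therefore satisfies $T_{2qs}(p)\le b^s$. Also $\rho(k)\le h^2(\ell_0^{-2}+N^2)/2$.

Take

$$s=\Big\lceil\frac{(2+\gamma)\log N}{\log(1/b)}\Big\rceil,\qquad r=2qs,\qquad\eta=N^{-3-\gamma},\qquad H=\lceil N^{3+\gamma}\rceil.$$

Then $C(k)=O(N^{-1-\gamma})$ uniformly over the class, and $M=O(q\log^5N)$. Apply (8). ∎

*Proof of Corollary 2.* Take $\eta=N^{-a}$ and $H=\lceil N^a\rceil$ with $a=(3+\gamma)/\min\{\beta,1\}$. Then $C(k)=NT_r(p)+O(N^{-1-\gamma})$ uniformly over the class. Since $J=O(\log^DN)=O(N/r)$, the last factor in (8) is $O(N/r)$. ∎

*Proof of Corollary 3.* By $D_\alpha\ge0$, the optimality of $(\hat k,\hat\sigma)$, and (8),

$$\mathcal L(\hat k,\hat\sigma)\ge\mathcal L_\alpha(\hat k,\hat\sigma)\ge\mathcal L_\alpha(k,\sigma)\ge\mathcal L(k,\sigma)-\mathcal B(k,\sigma).\qquad∎$$
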